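\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\title{Exact Feasibility from Two Observations in High-Dimensional Optimization with Noisy Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
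\maketitle

\begin{abstract}
A decision optimized against noisy constraints tends to exploit the noise. We study problems with $m$ linear constraints and $p$ variables whose constraint matrix is arbitrary and is observed as few as two times, under Gaussian noise with unknown covariance across constraints. The ellipsoidal robust counterpart guarantees feasibility by giving every constraint a margin of about $\sqrt p$ standard errors. We show that a logarithmic margin suffices. Our decisions satisfy all true constraints with high probability. Their value is at least that of a planner who uses this small margin and is shown the worst matrix in a spectral confidence ball \emph{before} deciding. For convex problems the margin is essentially $\sqrt{2\log m}$ standard errors, and the method solves $O(\log(mp))$ convex programs without any knowledge of the covariance. When $m$ and $p$ are proportional, this margin is optimal including its constant, and the radius of the ball is optimal in order. For arbitrary objectives and decision sets, including integer programs, and $m=O(p)$, we obtain a margin of $O(\log^3p)$ standard errors by correcting a matrix estimator. The correction never increases its Frobenius loss. No choice of shrinkage coefficients and robust radius provides this guarantee.
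\end{abstract}

\section{Introduction}

Large optimization models often contain far more coefficients than can be measured accurately. When each coefficient is observed only a few times, the sample average estimates the left-hand side of a constraint well at any \emph{fixed} decision. At the optimized decision, however, its error can be $\sqrt p$ times larger, where $p$ is the number of variables. This paper determines how much objective value must be given up to obtain a decision that satisfies every true constraint.

The setting goes back to \citet{xu}, whose methods control the number of violated or grossly violated constraints. \citet{huang} propose replacing the constraint matrix by a linear quasi-shrinkage estimator. Their method needs only two observations, allows an unknown covariance across constraints and an arbitrary objective, and requires no calibration. They prove that it improves the asymptotic Frobenius loss, deduce a bound on the average violation, and study the decisions by simulation. They leave for future work the inclusion of the objective and of the decision variables, especially discrete ones.

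Feasibility of all constraints is usually obtained from robust optimization over a confidence region \citep{bn99}, or from its Wasserstein analogue \citep{esfahani}. For Euclidean regions this costs about $\sqrt p$ standard errors in each constraint. \citet{lam} and \citet{yabe} reduce such dependence on the dimension, but their guarantees rely on a growing sample size. The small-data theory of \citet{gupta21} and \citet{gupta24} treats uncertain objectives over known feasible sets.

We start from the observation that noise cannot hurt all constraints by $\sqrt p$ standard errors at the same decision, because its spectral norm is only of order $\sqrt m+\sqrt p$. A robust counterpart cannot use this fact, since it protects each row separately. A planner who sees the perturbed matrix before deciding can use it. We prove that a decision computed from the data can match this planner, up to a logarithmic margin. Our contributions are as follows.
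\begin{enumerate}
\item For convex problems we give a fully data-driven method with a margin of essentially $\sqrt{2\log m}$ standard errors (Theorem~\ref{thm:convex}). This is the margin needed to check $m$ constraints at a decision fixed in advance.
\item For arbitrary problems we construct a matrix estimator that is accurate in every row \emph{at its own plug-in solution} (Theorem~\ref{thm:general}). It lies in any prescribed convex confidence region and can retain the Frobenius loss of quasi-shrinkage.
\item We prove lower bounds that match Theorem~\ref{thm:convex} when $m$ and $p$ are proportional (Theorem~\ref{thm:lower}). We also give a problem that our estimator solves exactly and on which shrinkage and robust methods fail under every calibration (Proposition~\ref{prop:sep}).
\end{enumerate}

Several of our tools have precedents. Adding and subtracting noise to obtain independent Gaussian copies is the data fission of \citet{leiner}. The convex method is a form of iterative refinement. \citet{abdalla} use geometrically decaying corrections to restore feasibility when the matrix is known and satisfies a restricted isometry property. The general method draws on adaptive data analysis: the description-length argument of \citet{dwork}, the iterative constructions of \citet{gru}, and a hierarchy of holdouts in which corrections become progressively rarer. \citet{gribelyuk} use such a hierarchy for bounded statistical queries, and we claim no novelty for that principle. A hierarchy needs many copies of the data, however, and an unknown covariance obstructs splitting into independent copies \citep{dharamshi}. Lemma~\ref{lem:split} overcomes this by producing many \emph{conditionally centered} copies from two observations.

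Section~\ref{sec:setup} describes the problem and the benchmark. Section~\ref{sec:method} presents the two methods and their guarantees. Section~\ref{sec:lower} contains the lower bounds and the comparison with existing methods, and Section~\ref{sec:conclusion} concludes.

\section{Problem setup}\label{sec:setup}

We consider
\begin{equation}\label{eq:problem}
\max_{x\in X}\{f(x): Ax\le b\},
\end{equation}
where $X\subset\R^p$, $f$ and $b\in\R^m$ are known. The matrix $A\in\R^{m\times p}$ is deterministic and unknown. We observe noisy copies $\tilde A^1,\dots,\tilde A^n$, with average $\bar A$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\ip{\cdot}{\cdot}$ for their inner products, $\|\cdot\|_\op$ for the spectral norm, and $\one$ for the vector of ones.

For a matrix $Z$ and $\gamma,r\ge0$, define
\begin{equation}\label{eq:benchmark}
v_\gamma(Z)=\max_{x\in X}\{f(x): Zx+\gamma\|x\|\one\le b\},
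\qquad
\cV(\gamma,r)=\inf_{\|\Delta\|_\op\le r}v_\gamma(A+\Delta),
\end{equation}
with $\max\emptyset=-\infty$. We call $\gamma$ the \emph{margin} and $r$ the \emph{radius}. In $\cV$, the decision is chosen after the perturbation.

\begin{definition}
The output of a method is \emph{$(\gamma,r)$-safe} if it is a point $\hat x\in X$ with
\[
A\hat x\le b\qquad\text{and}\qquad f(\hat x)\ge\cV(\gamma,r).
\]
A method may also abstain, which counts as safe only if $\cV(\gamma,r)=-\infty$.
\end{definition}

\section{Safe decisions from two observations}\label{sec:method}

\subsection{Assumptions and interpretations}

The following assumptions hold throughout.
\begin{enumerate}[label=(A.\arabic*)]
\item $X$ is compact and $f$ is upper semicontinuous. Maximizers are selected measurably.
\item $n\ge2$ and $\tilde A^k=A+\Sigma^{1/2}E^k$, where $\Sigma\ne0$ is an unknown $m\times m$ covariance matrix and the $E^k$ are independent standard Gaussian matrices.
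\end{enumerate}
No bound below depends on the size of $X$ or of $A$. Assumption (A.2) is the Gaussian case of the noise model of \citet{huang}. Put
\[
\Gamma=\Sigma/n,\qquad s_*^2=\max_i\Gamma_{ii},\qquad \omega=\E\|\bar A-A\|_\op,\qquad W=\frac{\tilde A^1-\tilde A^2}{\sqrt{2n}}.
\]
The matrices $W$ and $\bar A-A$ are independent, and both have i.i.d.\ $N(0,\Gamma)$ columns. The largest standard error among the entries of $\bar Ax$ is $s_*\|x\|$.

We use the standard facts that an $m\times p$ standard Gaussian matrix $G$ satisfies
\begin{equation}\label{eq:op}
\E\|G\|_\op\le\sqrt m+\sqrt p,\qquad \PP\big(\|G\|_\op>\sqrt m+\sqrt p+\sqrt{2t}\big)\le e^{-t},
\end{equation}
and that a $1$-Lipschitz function of $G$ exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$ \citep{ds}. In particular, if $\Gamma=s^2I$, then $s_*=s$ and $\omega\le s(\sqrt m+\sqrt p)$.

\medskip\noindent\textbf{Connection to robust optimization.}
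Requiring one $x$ to be feasible for all $\|\Delta\|_\op\le r$ gives the value $v_r(A)$: the whole radius is charged to every row. In contrast, $\cV(0,r)$ is the value of the fully adjustable problem \citep{bggn}. For a nondegenerate linear program with primal and dual solutions $x^*$ and $y^*$, the first-order losses in value are
\[
r\|x^*\|\,\|y^*\|_1\quad\text{for }v_r(A),\qquad
\|x^*\|\big(\gamma\|y^*\|_1+r\|y^*\|\big)\quad\text{for }\cV(\gamma,r).
\]
Suppose that $\Gamma=s^2I$, $m\asymp p$, and a constant fraction of the constraints bind with comparable multipliers. With $r\asymp s\sqrt p$ and $\gamma\asymp s\sqrt{\log m}$, the second loss is smaller by a factor of order $\sqrt{p/\log p}$.

\medskip\noindent\textbf{Connection to conditioning.}
We have $\cV(0,r)\ge v$ exactly when the system $x\in X$, $f(x)\ge v$, $Ax\le b$ survives every perturbation of $A$ of spectral norm at most $r$. This is a bound on the distance to infeasibility in the sense of \citet{renegar}. Our results say that if this distance is a sufficiently large multiple of the noise level, then, up to the margin, a true solution can be found from the noisy data.

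\subsection{Convex problems}

Fix $\varepsilon\in(0,1/8]$ and $\delta\in(0,1)$, and let $L=\log(40m/\delta)$. The matrices
\[
Y=\bar A-W/\varepsilon,\qquad Y'=\bar A+\varepsilon W
\]
are jointly Gaussian and uncorrelated, hence independent. We optimize with the poor copy $Y$ and use the good copy $Y'$ only to measure residuals.

Let $W_i$ be the $i$-th row of $W$. Let $\hat s$ and $\hat\omega$ be the smallest integer powers of $1+\varepsilon$ with
\[
\hat s\ge\frac{\max_i\|W_i\|}{(1-\varepsilon)\sqrt p},\qquad \hat\omega\ge\|W\|_\op,
\]
and put $\hat\gamma=(1+4\varepsilon)\hat s\sqrt{2L}$ and $\rho=2\hat\omega/\varepsilon^2$.

\medskip\noindent\textbf{Procedure 1.} Set $u_0=0\in\R^m$ and $\lambda_1=1$. For $k=1,2,\dots$:
\begin{enumerate}
\item Compute a solution $x_k$ of
\begin{equation}\label{eq:sub}
\max_{x\in X}\big\{f(x): Yx+(\hat\gamma\one+u_{k-1}/\lambda_k)\|x\|\le b\big\}.
\end{equation}
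If the problem is infeasible, abstain. If $x_k=0$, return $0$.
\item Set $t_k=\lambda_k/\|x_k\|$, $u_k=\big(t_k(Y'-Y)x_k\big)_+$ and $\lambda_{k+1}=\|u_k\|/\rho$.
\item If $\|u_k\|\le\varepsilon\hat s$, return $\hat x=\sum_{j\le k}t_jx_j\big/\sum_{j\le k}t_j$.
\end{enumerate}
\medskip
Each subproblem reserves extra slack in the rows where the previous solution overfitted.

\begin{theorem}\label{thm:convex}
Let $X$ be convex, let $f$ be concave, and let $p\ge4L/\varepsilon^2$. For every $A$ and $\Sigma$, Procedure~1 solves at most $4+\lceil\log(mp)\rceil$ convex programs. With probability at least $1-\delta$, its output is $(\gamma,r)$-safe for
\[
\gamma=(1+12\varepsilon)\,s_*\sqrt{2\log(40m/\delta)},\qquad r=3\omega/\varepsilon^2.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: termination.} We have $\|Y'-Y\|_\op=(\varepsilon+1/\varepsilon)\|W\|_\op\le\varepsilon\rho$. Since $\|t_kx_k\|=\lambda_k$, it follows that
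\begin{equation}\label{eq:decay}
\lambda_k\le\varepsilon^{k-1},\qquad \|u_k\|\le\rho\varepsilon^k.
\end{equation}
Also $\hat\omega\le(1+\varepsilon)\sqrt m\max_i\|W_i\|\le\sqrt{mp}\,\hat s$. Hence the stopping rule is met once $8^{k-3}\ge2\sqrt{mp}$.

\emph{Step 2: the estimated scales.} The events $\chi_p>\sqrt p+\sqrt{2L}$ and $\chi_p^2<p-2\sqrt{pL}$ each have probability at most $e^{-L}$ \citep{lm}. Thus, except with probability $2me^{-L}$, the number $\max_i\|W_i\|/\sqrt p$ lies in $[(1-\varepsilon)s_*,(1+\varepsilon)s_*]$.

Next, $\omega\ge\|\Gamma\|_\op^{1/2}\,\E\chi_p\ge\|\Gamma\|_\op^{1/2}\sqrt{p/2}$, so $\|\Gamma\|_\op^{1/2}\sqrt{2L}\le\varepsilon\omega$. By Gaussian concentration, except with probability $3e^{-L}$, we have $|\,\|W\|_\op-\omega|\le\varepsilon\omega$ and $\|\bar A-A\|_\op\le(1+\varepsilon)\omega$. On these events,
\[
s_*\le\hat s<(1+\varepsilon)^4s_*,\qquad (1-\varepsilon)\omega\le\hat\omega<(1+\varepsilon)^2\omega.
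\]
Therefore $(\hat s,\hat\omega)$ belongs to a deterministic set of at most $16$ pairs, and
\begin{equation}\label{eq:scales}
\hat\gamma\le\gamma,\qquad \|Y-A\|_\op+\rho\le(1+\varepsilon)^2(2+\varepsilon)\,\omega/\varepsilon^2\le r.
\end{equation}

\emph{Step 3: the objective value.} Suppose $\cV=\cV(\gamma,r)>-\infty$. Put $d=u_{k-1}/\lambda_k$, so that $\|d\|\le\rho$. For $w$ in the unit ball of $\R^p$, let
\[
F(w)=\{x\in X: f(x)\ge\cV,\ (Y+dw^\top)x+\hat\gamma\|x\|\one\le b\}.
\]
By \eqref{eq:scales}, this set is nonempty. The correspondence
\[
(x,w)\mapsto F(w)\times\arg\max_{\|w'\|\le1}\ip{w'}{x}
\]
has nonempty convex values and a closed graph. Kakutani's theorem gives $w$ and $x\in F(w)$ with $\ip wx=\|x\|$. This $x$ is feasible for \eqref{eq:sub}. Hence the procedure does not abstain, and $f(x_k)\ge\cV$ for every $k$. By concavity, the output has value at least $\cV$.

\emph{Step 4: the noise in $Y'$.} Write $N'=Y'-A=\sqrt{1+\varepsilon^2}\,\Gamma^{1/2}G$, with $G$ standard Gaussian and independent of $Y$. Run the procedure with $(\hat s,\hat\omega)$ replaced by one of the $16$ deterministic pairs. Then $w_k=x_k/\|x_k\|$ is a function of $Y,Gw_1,\dots,Gw_{k-1}$.

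Gram--Schmidt orthogonalization, completed arbitrarily when necessary, gives an orthonormal basis $o_1,\dots,o_p$ such that $w_k\in\operatorname{span}\{o_j:j\le k\}$ and $o_j$ is a function of $Y,Go_1,\dots,Go_{j-1}$. Given these variables, the restriction of $G$ to $\{o_1,\dots,o_{j-1}\}^\perp$ is still standard Gaussian. Hence $Go_j\sim N(0,I_m)$. Except with probability $m\sum_{j\ge1}e^{-jL}\le2me^{-L}$, we therefore have $(N'o_j)_i^2\le2jL(1+\varepsilon^2)s_*^2$ for all $i$ and $j$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:holdout}
\|N'w_k\|_\infty\le k\sqrt{1+\varepsilon^2}\,s_*\sqrt{2L}\qquad\text{for all }k.
\end{equation}
After a union bound over the pairs, \eqref{eq:holdout} holds for the actual run. The total failure probability is at most $(34m+3)e^{-L}\le\delta$.

\emph{Step 5: feasibility.} If some $x_k=0$, then $b\ge0$ and the output is feasible. Otherwise, the decomposition $A=Y+(Y'-Y)-N'$ and \eqref{eq:sub} give
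\[
t_k(Ax_k-b)\le-\hat\gamma\lambda_k\one-u_{k-1}+u_k-\lambda_kN'w_k.
\]
Sum up to the last index $K$. The terms $u_k$ telescope and $\lambda_1=1$, so \eqref{eq:decay}, \eqref{eq:holdout} and the stopping rule yield
\[
\sum_{k\le K}t_k(Ax_k-b)\le\Big(-\hat\gamma+\varepsilon\hat s+\frac{\sqrt{1+\varepsilon^2}}{(1-\varepsilon)^2}\,\hat s\sqrt{2L}\Big)\one\le0.
\]
The last step uses $\sqrt{1+\varepsilon^2}\,(1-\varepsilon)^{-2}\le1+3\varepsilon$ for $\varepsilon\le1/8$. Thus $A\hat x\le b$.
\end{proof}

\subsection{General problems}

Without convexity, decisions cannot be averaged. We correct the matrix instead, in three steps:
\begin{enumerate}
\item Build a pilot and a sequence of conditionally centered copies of $A$.
\item Use the copies to estimate $Ax$ at adaptively chosen decisions $x$.
\item Correct a matrix estimator until it agrees with these estimates at its own solution.
\end{enumerate}
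In this subsection, $s$ is a known number with $\|\Gamma\|_\op\le s^2$. Remark~\ref{rem:scale} shows how to obtain it from the data. Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and put
\[
D=mp,\qquad T=\lceil\log D\rceil,\qquad \Lambda=8\log(2TD/\delta),\qquad \kappa=\sqrt m+\sqrt p+\sqrt{2\Lambda}.
\]
We assume $p\ge2T\ge2$.

\subsubsection{Conditionally centered copies}

\begin{definition}
Random matrices $Y_0,\dots,Y_T$, adapted to a filtration $(\cF_\ell)$ with $\cF_{-1}$ trivial, form a \emph{validation sequence} with scale $\nu$ on an event $\Omega$ if
\begin{equation}\label{eq:valid}
\E\big[1_\Omega\exp\ip{Q}{Y_\ell-A}\mid\cF_{\ell-1}\big]\le\exp(\nu^2\|Q\|^2/2)
\end{equation}
for all $Q\in\R^{m\times p}$ and $0\le\ell\le T$.
\end{definition}

Split the columns of $W$ into blocks $W^1,\dots,W^T$ of $q=\lfloor p/(2T)\rfloor$ columns each and a remaining block $W^0$. Put
\[
\hat\Gamma_\ell=W^\ell(W^\ell)^\top/q,\qquad g=s^2\kappa^2/q,\qquad \tau_0=\varepsilon s,\qquad \tau=3\sqrt T\,g/\tau_0.
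\]
Note that $\tau_0^2\le s^2\le g$. Draw independent standard Gaussian $m\times p$ matrices $\Xi_0,\dots,\Xi_T$, and set
\[
Y_0=\bar A+\tau_0\Xi_0,\qquad \Phi_1=\Xi_0/\tau_0,\qquad H_1=I/\tau_0^2.
\]
We call $(Y_0,W^0)$ the \emph{pilot}. For $\ell=1,\dots,T$, set
\begin{equation}\label{eq:recursion}
\begin{aligned}
Y_\ell&=\bar A+\tau\Xi_\ell-\hat\Gamma_\ell\Phi_\ell, &\qquad B_\ell&=(I+H_\ell\hat\Gamma_\ell)/\tau,\\
\Phi_{\ell+1}&=\Phi_\ell+B_\ell\Xi_\ell, & H_{\ell+1}&=H_\ell+B_\ell B_\ell^\top.
\end{aligned}
\end{equation}
The matrix $\Phi_\ell$ is designed so that subtracting $\Gamma\Phi_\ell$ removes all correlation with the earlier copies. This correction is linear in $\Gamma$. An unbiased estimator of $\Gamma$ is therefore enough, even though $\hat\Gamma_\ell$ need not be consistent.

\begin{lemma}\label{lem:split}
Let $\cF_\ell=\sigma(W^0,\dots,W^\ell,Y_0,\dots,Y_\ell)$. The matrices $Y_0,\dots,Y_T$ form a validation sequence with scale $\nu=3\tau$ on an event of probability at least $1-\delta/4$.
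\end{lemma}

\begin{proof}
Condition on $W^0,\dots,W^{\ell-1}$. The matrices $\bar A-A$, $\Phi_\ell$ and $Y_j-A$ for $j<\ell$ are then centered and jointly Gaussian, with i.i.d.\ columns. Write $\operatorname{Cov}$ for the conditional covariance of corresponding columns. We claim that
\begin{equation}\label{eq:cov}
\operatorname{Cov}(\Phi_\ell,\Phi_\ell)=H_\ell,\qquad \operatorname{Cov}(\Phi_\ell,Y_j)=I\quad(j<\ell).
\end{equation}
This is clear for $\ell=1$. Adding $B_\ell\Xi_\ell$ adds $B_\ell B_\ell^\top$ to the first covariance and leaves the others unchanged. Finally, $\operatorname{Cov}(\Phi_{\ell+1},Y_\ell)=\tau B_\ell-H_\ell\hat\Gamma_\ell=I$, which completes the induction.

Write $W^\ell=\Gamma^{1/2}G_\ell$ with $G_\ell$ standard Gaussian. If $\|G_\ell\|_\op\le\kappa$ and $\|H_\ell\|_\op\le2/\tau_0^2$, then $\|\hat\Gamma_\ell\|_\op\le g$ and
\[
\|B_\ell\|_\op\le\frac{3g}{\tau_0^2\tau}=\frac1{\sqrt T\tau_0}.
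\]
By induction, $\|H_\ell\|_\op\le(1+(\ell-1)/T)/\tau_0^2\le2/\tau_0^2$ on the event $\Omega_\ell=\{\|G_j\|_\op\le\kappa\text{ for }1\le j<\ell\}$, which belongs to $\cF_{\ell-1}$. Let
\[
\Omega=\big\{\|G_\ell\|_\op\le\kappa\text{ and }\|\Phi_\ell\|_\op\le\sqrt2\,\kappa/\tau_0\text{ for }1\le\ell\le T\big\}.
\]
By \eqref{eq:op} and \eqref{eq:cov}, $\PP(\Omega^c)\le2Te^{-\Lambda}\le\delta/4$.

For $\ell=0$, \eqref{eq:valid} holds because $\|\Gamma+\tau_0^2I\|_\op\le2s^2\le\nu^2$. For $\ell\ge1$, decompose
\[
Y_\ell-A=R_\ell+R_\ell',\qquad R_\ell=\bar A-A+\tau\Xi_\ell-\Gamma\Phi_\ell,\qquad R'_\ell=(\Gamma-\hat\Gamma_\ell)\Phi_\ell.
\]
By \eqref{eq:cov}, $\operatorname{Cov}(R_\ell,Y_j)=\Gamma-\Gamma=0$ for $j<\ell$. Given $\cF_{\ell-1}$, the matrix $R_\ell$ is therefore centered Gaussian with column covariance $\Gamma+\tau^2I+\Gamma H_\ell\Gamma$. On $\Omega_\ell$, this covariance has norm at most $4\tau^2/3$. Hence
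\begin{equation}\label{eq:mgf1}
\E[1_\Omega\exp\ip{2Q}{R_\ell}\mid\cF_{\ell-1}]\le\exp(8\tau^2\|Q\|^2/3).
\end{equation}

Next, $\ip Q{R'_\ell}=\ip{M}{G_\ell G_\ell^\top-qI}$, where $M$ is the symmetric part of $-\Gamma^{1/2}Q\Phi_\ell^\top\Gamma^{1/2}/q$. If $\|\Phi_\ell\|_\op\le\sqrt2\kappa/\tau_0$, then $4\kappa^2\|M\|^2\le8g^2\|Q\|^2/\tau_0^2\le\tau^2\|Q\|^2$. Since $G_\ell$ is independent of $(\cF_{\ell-1},\Phi_\ell)$, Lemma~\ref{lem:wishart} in the Appendix gives
\begin{equation}\label{eq:mgf2}
\E[1_\Omega\exp\ip{2Q}{R'_\ell}\mid\cF_{\ell-1}]\le\exp(4\tau^2\|Q\|^2).
\end{equation}
By \eqref{eq:mgf1}, \eqref{eq:mgf2} and the Cauchy--Schwarz inequality, the left-hand side of \eqref{eq:valid} is at most $\exp(10\tau^2\|Q\|^2/3)\le\exp(\nu^2\|Q\|^2/2)$.
\end{proof}

\subsubsection{Evaluating adaptively chosen decisions}

A \emph{query} is a matrix $Q$ with $\|Q\|\le1$, determined by $\cF_0$ and the answers to earlier queries. The next lemma holds for every $T\ge1$, with $\Lambda=8\log(2TD/\delta)$. It is proved in Appendix~\ref{app:queries}.

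\begin{lemma}\label{lem:queries}
Given a validation sequence with scale $\nu$ on $\Omega$, put
\[
a=20\,T\nu\sqrt\Lambda\,D^{1/(2T+2)}.
\]
There is a rule for answering up to $D^2$ queries, using polynomially many arithmetic operations, with the following property. With probability at least $\PP(\Omega)-\delta/4$, the answer to every query $Q$ is within $a$ of $\ip QA$, and $\|Y_0-A\|\le\nu\sqrt{6D\Lambda}$.
\end{lemma}

We apply the lemma to the sequence of Lemma~\ref{lem:split} and put $h=3a$. Since $q\ge p/(4T)$, $T\le\Lambda$ and $D^{1/(2T+2)}\le\sqrt e$, there is an absolute constant $C$ with
\begin{equation}\label{eq:h}
h\le C\,\frac{m+p+\Lambda}{\varepsilon p}\,s\Lambda^3.
\end{equation}
For $m=O(p)$, fixed $\varepsilon$ and $\delta=1/p$, this is $O(s\log^3p)$.

\subsubsection{The corrected estimator}

Let $x(\cdot):\R^{m\times p}\to\R^p$ be any measurable map, which we call the \emph{solver}. Let $\cC$ be a closed convex set of matrices and $Z_0$ an initial estimator, both determined by the pilot. Let $\Pi$ be the Frobenius projection onto $\cC\cap\{Z:\|Z-Y_0\|\le\nu\sqrt{6D\Lambda}\}$.

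\medskip\noindent\textbf{Procedure 2.} Set $Z=\Pi(Z_0)$ and repeat at most $D$ times:
\begin{enumerate}
\item If $x(Z)=0$, return $\hat A=Z$. Otherwise put $w=x(Z)/\|x(Z)\|$.
\item Obtain answers $y_1,\dots,y_m$ to the queries $e_1w^\top,\dots,e_mw^\top$, where $e_i$ is the $i$-th unit vector.
\item If $\|Zw-y\|_\infty\le2a$, return $\hat A=Z$. Otherwise take the first $i$ with $|(Zw-y)_i|>2a$ and replace $Z$ by $\Pi\big(Z-a\operatorname{sign}((Zw-y)_i)\,e_iw^\top\big)$.
\end{enumerate}
The procedure abstains if the set defining $\Pi$ is empty or the rounds run out.

\begin{theorem}\label{thm:general}
For every $A$ and every solver, the following holds outside an event of probability $\delta/2$. If $A\in\cC$, then Procedure~2 calls the solver at most $mp$ times and returns a matrix $\hat A$ with
\[
\hat A\in\cC,\qquad \|\hat A-A\|\le\|Z_0-A\|,\qquad \big\|(\hat A-A)\,x(\hat A)\big\|_\infty\le h\,\|x(\hat A)\|.
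\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:queries}, which applies because there are at most $mD\le D^2$ queries. Then $A$ lies in the set defining $\Pi$, so $\Pi$ does not increase distances to $A$. At a correction, $((Z-A)w)_i$ has the sign of $(Zw-y)_i$ and absolute value greater than $a$. The correction therefore reduces $\|Z-A\|^2$ by more than $a^2$. Initially $\|Z-A\|^2\le24\nu^2D\Lambda<Da^2$, so there are fewer than $D$ corrections. At termination, either $x(\hat A)=0$ or $\|(\hat A-A)w\|_\infty\le3a$.
\end{proof}

\begin{corollary}\label{cor:general}
Let $x(Z)$ be a maximizer for $v_h(Z)$, or $0$ if there is none. Output $\hat x=x(\hat A)$, and abstain if $v_h(\hat A)=-\infty$. Outside an event of probability $\delta/2$, if $A\in\cC$, then any output $\hat x$ satisfies $A\hat x\le b$, and
\begin{equation}\label{eq:swap}
f(\hat x)\ge\inf_{Z\in\cC}\ \max_{x\in X}\{f(x):Zx+h\|x\|\one\le b\},
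\end{equation}
where abstention has value $-\infty$. For $\cC=\{Z:\|Z-Y_0\|_\op\le\sqrt2\,s\kappa\}$, the output is $(h,3s\kappa)$-safe with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
We have $A\hat x\le\hat A\hat x+h\|\hat x\|\one\le b$ and $f(\hat x)=v_h(\hat A)$ with $\hat A\in\cC$. By \eqref{eq:op}, the spectral ball contains $A$ with probability at least $1-e^{-\Lambda}$, and its spectral diameter is less than $3s\kappa$.
\end{proof}

\begin{remark}[Linear constraints]
If $\|x\|\le R$ on $X$, the solver may use the constraints $Zx\le b-hR\one$ instead. The same proof gives feasibility and \eqref{eq:swap} with $R$ in place of $\|x\|$. A mixed-integer linear program then remains one.
\end{remark}

\begin{remark}[Unknown scale]\label{rem:scale}
Let $p_0\ge p/2$ be the number of columns of $W^0$, and take $s=2\|W^0\|_\op/\sqrt{p_0}$. By \eqref{eq:op} and the $\chi^2$ lower tail, $\|\Gamma\|_\op\le s^2\le C(1+m/p)\|\Gamma\|_\op$ except with probability exponentially small in $p$. Since $W^0$ is independent of $\bar A$ and the other blocks, the results apply conditionally on $W^0$.
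\end{remark}

\begin{remark}[Non-Gaussian noise]
Suppose instead of (A.2) that the observations are independent and $\E\exp\ip Q{\tilde A^k-A}\le\exp(\sigma^2\|Q\|^2/2)$ for all $Q$. They then form a validation sequence with $T=n-1$ and pilot $\tilde A^1$. Theorem~\ref{thm:general} and \eqref{eq:swap} hold with $h=60(n-1)\sigma\sqrt\Lambda\,(mp)^{1/(2n)}$. For $m=O(p)$ and fixed $\delta$, this is $o(\sigma\sqrt p)$ for every fixed $n\ge3$.
\end{remark}

\subsection{Choice of confidence region and initial estimator}

\begin{itemize}
\item \textbf{Prior information.} Known entries, signs, or any other convex restrictions on $A$ can be added to $\cC$. This can only raise the right-hand side of \eqref{eq:swap}.
\item \textbf{Generality of the benchmark.} Let $\tilde x\in X$ be any decision that is computed from the pilot and is feasible with high probability. Then $\cC=\{Z:Z\tilde x\le b\}$ is a convex confidence region with $\inf_{Z\in\cC}v_0(Z)\ge f(\tilde x)$. Apart from the margin, bounds of the form \eqref{eq:swap} thus describe everything that can be achieved safely from the pilot.
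\item \textbf{Quasi-shrinkage.} The matrix $Y_0$ is distributed as a sample average with column covariance $\Gamma+\varepsilon^2s^2I$. Its mean noise variance can be estimated from $W^0$. We may therefore take $Z_0$ to be the estimator of \citet{huang} computed from the pilot. By Theorem~\ref{thm:general}, $\hat A$ inherits their loss bound, with the noise variance increased only by $\varepsilon^2s^2$.
\end{itemize}

\section{Lower bounds and comparison}\label{sec:lower}

In this section $\Gamma=s^2I$ is known. Call $(\gamma,r)$ \emph{attainable} if, for every box $X$, linear $f$ and vector $b$, some possibly randomized method is $(\gamma,r)$-safe with probability at least $1/2$ for every $A$.

\begin{theorem}\label{thm:lower}
Let $d=\min(m,p-1)\to\infty$. Every sequence of attainable pairs satisfies
\[
\gamma+r/\sqrt d\ge(1-o(1))\,s\sqrt{2\log d}
\qquad\text{and, eventually,}\qquad
\gamma+r\ge s\sqrt p/5.
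\]
\end{theorem}

Suppose $m/p\to c\in(0,\infty)$. A radius $r=O(s\sqrt p)$ then forces $\gamma\ge(1-o(1))s\sqrt{2\log m}$, and a margin $\gamma=o(s\sqrt p)$ forces $r$ to be at least of order $s\sqrt p$. Since $\varepsilon$ can be arbitrarily small, Theorem~\ref{thm:convex} has the optimal constant in the margin and the optimal order in the radius.

\begin{proof}
In both constructions, $\|x\|\le R=\sqrt{1+1/p}$ on $X$. Unused rows of $A$ are zero and have right-hand side $2(\gamma+r)$, so they never restrict \eqref{eq:benchmark}. We draw $A$ from a prior, under which the method is still safe with probability at least $1/2$.

\emph{First bound.} Let $X$ consist of the points $x=(1,z,0,\dots,0)$ with $z\in[-1/p,1/p]^d$. Take $f=-M\sum_iz_i$ and the constraints $\mu_ix_1-Mz_i\le0$ for $i\le d$, where $\mu\sim N(0,ds^2I)$. Choose $M$ so large that $\|\mu\|_\infty+(\gamma+r)R\le M/p$ with probability tending to one. For $\|\Delta\|_\op\le r$, the map
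\[
z\mapsto\big(\mu+(\Delta x)_{1:d}+\gamma R\one\big)/M
\]
then sends the box into itself. It has a fixed point by Brouwer's theorem, and this point is feasible for $v_\gamma(A+\Delta)$. Hence $\cV(\gamma,r)\ge-\sum_i\mu_i-R(d\gamma+\sqrt d\,r)$.

Given the data and the randomness of the method, $\mu=\hat\mu+s'\zeta$, where $\hat\mu$ is the posterior mean, $\zeta\sim N(0,I_d)$ and $s'=s\sqrt{d/(d+1)}$. Put $t_i=(M\hat z_i-\hat\mu_i)/s'$. Safety implies
\[
\zeta_i\le t_i\ \text{ for all }i,\qquad s'\sum_i(t_i-\zeta_i)\le R(d\gamma+\sqrt d\,r).
\]
Fix $\eta\in(0,1)$ and let $t=(1-\eta)\sqrt{2\log d}$. The probability that the output is feasible and at least $\eta d$ of the $t_i$ are at most $t$ is bounded by $\PP(\zeta_1\le t)^{\eta d}\to0$. Also, $\sum_i|\zeta_i|\le d$ with probability tending to one. So with positive probability the output is safe and $\sum_i(t_i-\zeta_i)\ge(1-\eta)dt-d$. Letting $\eta\to0$ proves the first bound.

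\emph{Second bound.} Let $k=p-1$ and $X=[-k^{-1/2},k^{-1/2}]^k\times[-1/p,1/p]$, with points $(\xi,z)$. Take $f=-Mz$ and the single constraint $\ip\mu\xi-Mz\le0$, where $\mu\sim N(0,s^2I_k)$. For $M$ large, the choice $\xi=-\operatorname{sign}(\mu)/\sqrt k$ and $Mz=\ip\mu\xi+(\gamma+r)R$ lies in $X$ with probability tending to one. It shows that $\cV(\gamma,r)\ge\|\mu\|_1/\sqrt k-(\gamma+r)R$.

The posterior mean is $\hat\mu\sim N(0,s^2I_k/2)$, and $\mu-\hat\mu$ is independent of the output. A feasible output thus has value at most $-\ip\mu{\hat\xi}\le\|\hat\mu\|_1/\sqrt k+O_{\PP}(s)$. By the law of large numbers,
\[
(\gamma+r)R\ge\big(\sqrt{2/\pi}-\sqrt{1/\pi}-o(1)\big)s\sqrt k.
\]
The constant exceeds $1/5$.
\end{proof}

We now compare with the nominal, quasi-shrinkage and robust methods in the simulations of \citet{huang}. All three are special cases of
\begin{equation}\label{eq:family}
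\max_{x\in X}\big\{f(x):(\alpha\bar A+\beta\one\one^\top)x+\gamma'\|x\|\one\le b\big\}.
\end{equation}

\begin{proposition}\label{prop:sep}
Fix $s>0$ and let $p=4m+2\to\infty$. There are problems \eqref{eq:problem} with $\|A\|^2=O(mp)$ and optimal value $1$ for which the following holds with probability tending to one. The method of Corollary~\ref{cor:general} returns a feasible optimal decision. Simultaneously for all $\alpha,\gamma'\ge0$ and $\beta\in\R$, every solution of \eqref{eq:family} violates a true constraint or has value $0$.
\end{proposition}

\begin{proof}
Take $\varepsilon=1$, $\delta=1/m$ and $r=3s\kappa$, so that $h=O(s\log^3m)$ and $r=O(s\sqrt m)$. Let $X$ consist of $0$ and the points
\[
x^{\rm good}(z)=(1,0,z,-z,0,0),\qquad x^{\rm bad}(z)=(0,1,0,0,z,-z),\qquad z\in\R^m,\ \|z\|=1.
\]
All nonzero points have norm $\sqrt3$ and coordinate sum $1$. Let $f=x_1+2x_2$ and $b=0$. The first column of $A$ is $-\sqrt3h\one$. The second is $(s,-8s\sqrt m,\dots,-8s\sqrt m)^\top$. The next $m$ columns form $-3rI$, and the rest are zero. Every bad point violates the first constraint.

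For $\|\Delta\|_\op\le r$ and $\|z\|\le1$, put $y(z)=(\Delta x^{\rm good}(z))_++r\one/\sqrt m$. Then $r\le\|y(z)\|\le3r$. By Brouwer's theorem, $z=y(z)/\|y(z)\|$ for some unit vector $z$, and this vector satisfies $3rz\ge\Delta x^{\rm good}(z)$. Hence $\cV(h,r)\ge1$, and the first claim follows from Corollary~\ref{cor:general}.

With probability tending to one, $\sqrt3\,\|\bar A-A\|_\op\le7s\sqrt m$. Averaging over the rows shows that, for large $m$, every good point satisfies
\[
\max_i(\bar Ax)_i\ge-\sqrt3h-3r/\sqrt m-7s>-s\sqrt m.
\]
On the other hand, $(\bar Ax^{\rm bad}(z))_1=\bar A_{12}+\ip\zeta z$ with $\zeta\sim N(0,2s^2I_m)$. For $z=-\zeta/\|\zeta\|$, all entries of $\bar Ax^{\rm bad}(z)$ are therefore at most $-s\sqrt m$, with probability tending to one. If any good point is feasible for \eqref{eq:family}, then so is this bad point, which has a larger objective value. Thus no good point solves \eqref{eq:family}.
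\end{proof}

The proposition covers cross-validation and every other way of choosing the three parameters, even with knowledge of $A$.

\section{Conclusion}\label{sec:conclusion}

Two observations of a constraint matrix suffice to satisfy all true constraints at the price of an adjustable robust problem with a logarithmic margin. The matrix needs no structure, and the covariance across constraints need not be known. For convex problems of proportional dimensions, the optimal margin is $\sqrt{2\log m}$ standard errors. For general problems, a polylogarithmic margin is achieved by a matrix estimator that can be used with any solver.

For nonconvex problems, a gap remains between the upper bound $\log^3p$ and the lower bound $\sqrt{\log m}$. The constant in \eqref{eq:h} is large, and we make no claim about numerical performance at moderate dimensions. Finally, our two-observation results use Gaussian noise, and their extension to other light-tailed distributions is open.

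\begin{thebibliography}{99}
\bibitem[Abdalla et al.(2026)]{abdalla} P. Abdalla, R. Vershynin and G. Zou. Feasibility correction in linear programs. arXiv:2609.36192, 2026.
\bibitem[Ben-Tal et al.(2004)]{bggn} A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. \emph{Mathematical Programming} 99, 2004.
\bibitem[Ben-Tal and Nemirovski(1999)]{bn99} A. Ben-Tal and A. Nemirovski. Robust solutions of uncertain linear programs. \emph{Operations Research Letters} 25, 1999.
\bibitem[Davidson and Szarek(2001)]{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem[Dharamshi et al.(2024)]{dharamshi} A. Dharamshi, A. Neufeld, L. Gao, J. Bien and D. Witten. Decomposing Gaussians with unknown covariance. arXiv:2409.11497, 2024.
\bibitem[Dwork et al.(2015)]{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
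\bibitem[Gribelyuk et al.(2026)]{gribelyuk} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem[Gupta et al.(2012)]{gru} A. Gupta, A. Roth and J. Ullman. Iterative constructions and private data release. \emph{TCC}, 2012.
\bibitem[Gupta et al.(2021)]{gupta24} V. Gupta, M. Huang and P. Rusmevichientong. Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438, 2021.
\bibitem[Gupta and Rusmevichientong(2021)]{gupta21} V. Gupta and P. Rusmevichientong. Small-data, large-scale linear optimization with uncertain objectives. \emph{Management Science} 67, 2021.
\bibitem[Huang et al.(2024)]{huang} N. Huang, N. Parolya and T. van Essen. Linear quasi-shrinkage estimator for high-dimensional optimization with linear constraints. arXiv:2402.18666, 2024.
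\bibitem[Lam and Qian(2019)]{lam} H. Lam and H. Qian. Combating conservativeness in data-driven optimization under uncertainty: a solution path approach. arXiv:1909.06477, 2019.
\bibitem[Laurent and Massart(2000)]{lm} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 2000.
\bibitem[Leiner et al.(2021)]{leiner} J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.
\bibitem[Mohajerin Esfahani and Kuhn(2018)]{esfahani} P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Mathematical Programming} 171, 2018.
\bibitem[Renegar(1994)]{renegar} J. Renegar. Some perturbation theory for linear programming. \emph{Mathematical Programming} 65, 1994.
\bibitem[Xu et al.(2016)]{xu} H. Xu, C. Caramanis and S. Mannor. Statistical optimization in high dimensions. \emph{Operations Research} 64, 958--979, 2016.
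\bibitem[Yabe and Maehara(2020)]{yabe} A. Yabe and T. Maehara. Tightly robust optimization via empirical domain reduction. arXiv:2003.00248, 2020.
\end{thebibliography}

\appendix

\section{A supplemental lemma}

\begin{lemma}\label{lem:wishart}
Let $G$ be an $m\times q$ standard Gaussian matrix, let $M$ be a symmetric $m\times m$ matrix, and let $\kappa^2\ge q$. Then
\[
\E\big[1_{\{\|G\|_\op\le\kappa\}}\exp\ip M{GG^\top-qI}\big]\le\exp(4\kappa^2\|M\|^2).
\]
\end{lemma}

\begin{proof}
Let $M$ have eigenvalues $\mu_j$ and orthonormal eigenvectors $o_j$. The exponent equals $\sum_j\mu_j(\zeta_j-q)$, where the $\zeta_j=\|G^\top o_j\|^2$ are independent $\chi_q^2$ variables. The indicator is at most $\prod_j1_{\{\zeta_j\le\kappa^2\}}$, so the expectation is at most
\[
\prod_j\E\big[1_{\{\zeta_j\le\kappa^2\}}e^{\mu_j(\zeta_j-q)}\big].
\]
If $|\mu_j|\le1/4$, the $j$-th factor is at most $e^{2q\mu_j^2}$, by the moment generating function of $\chi_q^2$. Otherwise it is at most $e^{|\mu_j|\kappa^2}\le e^{4\kappa^2\mu_j^2}$.
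\end{proof}

\section{Proof of Lemma \ref{lem:queries}}\label{app:queries}

Put $N_\ell=Y_\ell-A$, $\theta=D^{1/(T+1)}$, $\lambda=15\sqrt{\Lambda\theta}$ and $\eta_\ell=\ell(\lambda+1)\nu$. Write $P_S$ for the orthogonal projection onto a subspace $S$ of $\R^{m\times p}$.

\medskip\noindent\emph{The rule.} Level $0$ answers $Q$ by $\ip Q{Y_0}$. Each level $\ell\ge1$ stores an initially empty orthonormal list $(U_j)$, with span $S_\ell$. It also stores the numbers $c_j$ obtained by rounding $\ip{U_j}{Y_\ell}$ to the nearest multiple of $\nu/\sqrt D$. On receiving $Q$, it sends $Q^\perp=Q-P_{S_\ell}Q$ to level $\ell-1$ and receives an answer $y$.
\begin{itemize}
\item If $|y-\ip{Q^\perp}{Y_\ell}|\le\eta_{\ell-1}+\lambda\nu$, it answers $y+\sum_j\ip Q{U_j}c_j$.
\item Otherwise it makes an \emph{update}. It appends $Q^\perp/\|Q^\perp\|$ and the corresponding rounded value to its list, and answers $\sum_j\ip Q{U_j}c_j$ using the enlarged list.
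\end{itemize}
Queries are submitted to level $T$.

Rounding contributes at most $\nu$ to the error at each level. By induction, the answer of level $\ell$ is always within $\eta_\ell$ of $\ip Q{Y_\ell}$. At an update, therefore, $|\ip{Q^\perp}{N_{\ell-1}-N_\ell}|>\lambda\nu$. In particular $Q^\perp\ne0$, and since $\|Q^\perp\|\le1$, the same inequality holds for the appended matrix. From now on, $S_\ell$ denotes the final span and $k_\ell$ its dimension. We have shown that
\begin{equation}\label{eq:energy}
\lambda^2\nu^2k_\ell\le\|P_{S_\ell}(N_{\ell-1}-N_\ell)\|^2.
\end{equation}

\medskip\noindent\emph{A tail bound.} Let $S$ be an $\cF_{\ell-1}$-measurable subspace. Apply \eqref{eq:valid} to $Q=P_SG/(\sqrt2\nu)$ and integrate over an independent standard Gaussian matrix $G$. This gives
\[
\E\big[1_\Omega\exp\big(\|P_SN_\ell\|^2/(4\nu^2)\big)\mid\cF_{\ell-1}\big]\le2^{\dim S/2}.
\]
By Markov's inequality,
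\begin{equation}\label{eq:tail}
\PP\big(\Omega\cap\{\|P_SN_\ell\|^2>\nu^2(2\dim S+4t)\}\big)\le e^{-t}.
\end{equation}
In particular, on $\Omega$ and outside an event of probability $(T+1)e^{-\Lambda}$,
\begin{equation}\label{eq:norms}
\|N_\ell\|^2\le6\nu^2D\Lambda\qquad(0\le\ell\le T).
\end{equation}

\medskip\noindent\emph{Counting records.} Under \eqref{eq:norms}, a stored value $c_j$ is one of at most $7D\sqrt\Lambda$ grid points, which are determined by $\ip{U_j}A$. An update is thus described by its level, its time and the index of its grid point. The number of descriptions is at most $7TD^3\sqrt\Lambda\le e^\Lambda/2$.

Fix $\ell\ge1$. A \emph{record} is a list of descriptions of the updates at levels $\ell,\dots,T$. From a fixed record and $\cF_{\ell-1}$, one can replay the entire interaction, because the record replaces every use of $Y_\ell,\dots,Y_T$. If a replay is inconsistent, define its subspaces and queries to be zero. The replayed subspaces and queries are $\cF_{\ell-1}$-measurable.

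For each record of length $K$, apply \eqref{eq:tail} to $N_\ell$ with $t=(K+1)\Lambda$. Use the replayed $S_\ell$, the replayed $S_{\ell+1}$ if $\ell<T$, and the span of each replayed query if $\ell=T$. The union of the exceptional events has probability at most
\[
(2T+D^2)\sum_{K\ge0}(e^\Lambda/2)^Ke^{-(K+1)\Lambda}=2(2T+D^2)e^{-\Lambda}.
\]
Together with the exception in \eqref{eq:norms}, this is less than $\delta/4$. The true record has length $K_\ell=\sum_{j\ge\ell}k_j$, and its replay is the true interaction. Hence, on the rest of $\Omega$,
\begin{equation}\label{eq:proj}
\|P_{S_\ell}N_\ell\|^2,\ \|P_{S_{\ell+1}}N_\ell\|^2\le6\nu^2\Lambda(K_\ell+1),
\qquad
\ip Q{N_T}^2\le6\nu^2\Lambda(k_T+1)
\end{equation}
for all $\ell\ge1$ and all submitted queries $Q$, where $S_{T+1}=\{0\}$.

\medskip\noindent\emph{Updates become rare.} Since $24\Lambda/\lambda^2\le1/(9\theta)$, the bounds \eqref{eq:energy}, \eqref{eq:norms} and \eqref{eq:proj} give
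\[
k_1\le\frac D{9\theta},\qquad k_{\ell+1}\le\frac{2K_\ell}{9\theta}\quad(1\le\ell<T).
\]
Here we used $K_\ell+1\le2K_\ell$ when $K_\ell\ge1$. The second inequality is trivial when $K_\ell=0$.

Let $\Psi=\max_\ell k_\ell(2\theta)^\ell$. Then $K_\ell\le2\Psi(2\theta)^{-\ell}$, so $k_{\ell+1}(2\theta)^{\ell+1}\le8\Psi/9$. The maximum is therefore attained at $\ell=1$, which gives $\Psi\le2D/9$ and $k_T\le\theta/9$. By \eqref{eq:proj}, every answer differs from $\ip QA$ by at most
\[
\eta_T+\nu\sqrt{6\Lambda(k_T+1)}\le(16T+3)\,\nu\sqrt{\Lambda\theta}\le a.
\]
This proves the lemma. \qed

\end{document}
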